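# WHEN CROSS VALIDATION IS CONSISTENTLY WRONG

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yang (2006) showed that cross validation (CV) finds the better of two classifiers with probability tending to 1 when an index built from the splitting sizes, the regrets and the disagreement rate diverges. We ask what happens when this index tends to 0. A single split is still, in the limit, no worse than a coin toss. We show that multiple splitting can be *consistently wrong*: it can select the inferior classifier with probability tending to 1. For all polynomial rates at which the regret is of smaller order than the disagreement and no smaller than $1/n$, we construct a pair of classifiers for which this occurs, under voting as well as averaging. Under voting it cannot occur unless the index vanishes. The phenomenon also arises with standard methods. Under a logistic model, CV is consistently wrong in comparing logistic regression with the linear classifier of smallest training error if and only if the evaluation fraction tends to 0. Consequences for the cross validation paradox and for sequential instability are given.

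*Key words and phrases:* Classification, consistency in selection, cross validation paradox, cube root asymptotics, sequential instability, voting.

## 1. Introduction

A comparison of two learning methods on held-out data is usually repeated over many splits. Each split gives a noisy but fair verdict, and one expects repetition to remove some of the noise. When the methods are too close to be distinguished, the worst outcome would seem to be an arbitrary choice.

Yang (2006) observed that the chance of a correct choice can fall when the training set and the evaluation set are both enlarged, and called this the cross validation paradox. How far can it fall? Can many splits, each more likely to favor the better classifier, combine into an almost certain verdict for the worse one? If so, at which splitting ratios?

We use the framework of that paper. The observations $(X_i,Y_i)$, $1\le i\le n$, are i.i.d., with $Y\in\{0,1\}$ and $f(x)=P(Y=1|X=x)$. For a classifier $\delta$ trained on $m$ observations, $CPER(\delta;m)$ is its conditional error probability minus the Bayes error. We call $\delta_1$ *asymptotically better* than $\delta_2$ if for each $\epsilon>0$ there is $c>0$ such that $CPER(\delta_2;m)\ge(1+c)CPER(\delta_1;m)$ with probability at least $1-\epsilon$ for all large $m$. A random sequence has *exact rate* $r_m$ if its ratio to $r_m$ and the reciprocal of that ratio are both $O_p(1)$.

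A split consists of an evaluation set $V$ of size $n_2$ and its complement $T$, of size $n_1$. We assume throughout that $n_1\to\infty$. Train both classifiers on $T$ and let

$$W_V=(\text{number of errors of }\delta_1\text{ on }V)-(\text{number of errors of }\delta_2\text{ on }V).$$

A *plan* is a list $V_1,\dots,V_M$ chosen independently of the data. CV selects $\delta_2$ if

$$\frac1M\sum_{j=1}^M\phi(W_{V_j}) \tag{1}$$

is positive, and $\delta_1$ if it is negative. Here $\phi(w)=w$ for *averaging* and $\phi(w)=\operatorname{sgn}(w)$ for *voting*, so that a tied split abstains. The *complete* plan uses every split once.

Suppose that $\delta_1$ is asymptotically better, and that the two regrets and the conditional probability of disagreement have exact rates $p_m$, $q_m$ and $s_m$. Yang (2006, Theorem 1 and Corollary 2) proved that a single split, and voting over splits, select $\delta_1$ with probability tending to 1 if

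$$\kappa_n=\frac{n_2\max(p_{n_1}^2,q_{n_1}^2)}{s_{n_1}}\to\infty .$$

Our subject is the opposite extreme.

**Definition 1.** A selection rule is *consistently wrong* if it selects the asymptotically worse classifier with probability tending to 1.

It is well known that CV can be inconsistent (Shao (1993)). Yang (2007, Proposition 1) showed in a regression example that complete averaging does not remove the need for a dominating evaluation set. That failure is mild, as the limiting probability of error there is at most $P(\chi_1^2>2)$. Lei (2025) refined the sufficient conditions for consistency, and Bayle, Janson and Mackey (2026) showed that CV intervals can fail for comparisons of stable methods.

The closest results that we know concern worst cases. Nachum, Urbanke and Weinberger (2025) gave algorithms for which the mean squared error of $K$-fold CV has the order of a single fold. Du, Liu, Li and Guo (2026) found the sharp constant and studied tail probabilities; they point out that an option that is lucky on the whole sample wins in every fold. These results concern the size of the CV error. They do not show that the comparison has the wrong sign on almost every sample. To our knowledge, that conclusion and the splitting ratios at which it holds are new.

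Section 2 shows that consistent error is governed by the same index $\kappa_n$ as consistency. Section 3 gives a necessary and sufficient condition for two standard classifiers. Section 4 concerns sequential instability, and Section 5 contains the proofs.

## 2. A Converse to Consistency in Selection

### 2.1. When is consistent error impossible?

**Proposition 1.** *Suppose that $\delta_1$ is asymptotically better than $\delta_2$, with exact rates as above.*

(i) *A single split, with ties broken by a fair coin, selects $\delta_1$ with probability at least $1/2-o(1)$.*

(ii) *If voting over some sequence of plans is consistently wrong, then $\kappa_n\to0$.*

Thus consistent error under voting needs both multiple splitting and a vanishing index.

### 2.2. A zero-one law

Consider polynomial rates $\max(p_m,q_m)=m^{-\beta}$ and $s_m=m^{-\eta}$. Then $\kappa_n=n_2/n_1^{\alpha}$, where $\alpha=2\beta-\eta$.

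**Theorem 1.** *Let $0\le\eta<\beta\le1$. There are a distribution and two nonrandomized classifiers, symmetric in the training observations, with the following properties under both voting and averaging.*

(i) *On every training sample of size $m$, $CPER(\delta_2;m)=(m+1)\,CPER(\delta_1;m)\asymp m^{-\beta}$, and the probability of disagreement is $\asymp m^{-\eta}$. These quantities depend only on $m$.*

(ii) *If $\kappa_n\to\infty$, CV is consistent for every plan.*

(iii) *If $\kappa_n\to0$ and $\liminf n_1/n>0$, then CV over $M$ distinct splits drawn uniformly at random is consistently wrong, provided that $M\kappa_n\to\infty$.*

**Remarks.**

1. One pair serves for all splitting ratios. By (i), the failure is not due to a change of ranking with the sample size, nor to exceptional training samples.
2. When $\alpha\le1$, the condition on $n_1/n$ follows from $\kappa_n\to0$. Yang's threshold $n_2\asymp n_1^\alpha$ then separates limiting probabilities 1 and 0 of correct selection.
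3. When $\alpha>1$, CV is consistently wrong at *every fixed splitting ratio*, however large the evaluation share. This covers $\beta=1$, $\eta=1/2$, the usual rates for two correct parametric models.
4. In (iii), the complete plan satisfies $M\kappa_n\to\infty$ if $n_2\ge3$ or $\alpha<1$.
5. We do not treat the boundary case $\eta=\beta$. For $\alpha>1$ we also leave open the splittings with $n_1/n\to0$ and $\kappa_n\to0$.

### 2.3. The construction

Let $X=(X^{(1)},X^{(2)})$ be uniform on $[0,1]^2$. Let $f=1/2$ for $x^{(1)}\le1/2$ and $f=1$ otherwise. With a small absolute constant $c_0\le1/4$, set

$$\Delta_m=c_0m^{-\beta},\qquad A_m=\{x^{(1)}\le m^{-\eta}/2\},\qquad B_m=\{x^{(1)}>1-\Delta_m\}.$$

Outside $A_m$ both classifiers predict 1, with two exceptions: both predict 0 on $\{1/2<x^{(1)}\le1/2+\Delta_m/m\}$, and $\delta_2$ also predicts 0 on $B_m$.

On $A_m$, where the labels are fair coins, they make opposite guesses. Write $\langle z\rangle$ for the fractional part of $z$, and let $S_T=\sum_{i\in T}(2Y_i-1)I_{\{X_i\in A_m\}}$. Put $\chi_T=1$ if

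$$\Big\langle\sum_{i\in T}X_i^{(2)}\Big\rangle\le\frac{1+h_m(S_T)}2,$$

and $\chi_T=-1$ otherwise. On $A_m$, $\delta_2$ predicts $(1+\chi_T)/2$ and $\delta_1$ predicts the other label. The function $h_m$ is

$$h_m(z)=\begin{cases}\operatorname{sgn}(z)\,\big(1-\langle r|z|\rangle\big),&\alpha\le1,\\[2pt] -\min\{1,\exp(tz-a^2)\},&\alpha>1,\end{cases}$$

where $r=m^{\eta-\beta}$, $a=(\log m)^{1/3}$ and $t=a\,m^{-(1-\eta)/2}$.

Given the full sample, a low label sum in the training set means a high one in the evaluation set. Where $h_m$ decreases fast enough, $\delta_2$ profits from this. The guesses are fair, so the profit must be repaid, but $h_m$ concentrates the repayment on samples of vanishing probability. The idea of making fair guesses fail together on rare configurations comes from the voting puzzle of Aspnes, Beigel, Furst and Rudich (1994). In that puzzle each player misses one bit, whereas here each fit misses $n_2$ observations and has a real deficit to overcome.

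## 3. Two Standard Classifiers

The classifiers above are artificial. We now show that the same law holds for a familiar pair.

Let $X$ have a density on $[0,1]^d$ that is bounded and bounded away from 0, with $d\ge1$ fixed. Write $\bar x=(1,x)$ and suppose that

$$f(x)=\frac{\exp(w\cdot\bar x)}{1+\exp(w\cdot\bar x)},$$

where $w\cdot\bar x$ takes both signs on the cube. Let $\delta_1$ be the plug-in classifier from maximum likelihood, as in Example 3 of Yang (2006), defined as any fixed linear rule when the estimate does not exist. Let $\delta_2$ minimize the number of training errors over all linear classifiers, with any measurable rule for ties. This is the maximum score rule of Manski (1975), and for $d=1$ it is a decision stump.

The exact rates are

$$p_m=m^{-1},\qquad q_m=m^{-2/3},\qquad s_m=m^{-1/3}, \tag{2}$$

in accordance with Kim and Pollard (1990). Hence $\delta_1$ is better by a factor of order $m^{1/3}$. Also $\kappa_n=n_2/n_1$, so voting is consistent when $n_2/n_1\to\infty$.

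Call a plan *balanced* if every observation is evaluated equally often. Delete-one CV, $K$-fold CV with equal folds, and the complete plan are balanced.

**Theorem 2.** *For these two classifiers, consider averaging over balanced plans, or voting over the complete plan. In each case CV is consistently wrong if and only if $n_2/n_1\to0$.*

**Remarks.**

1. The ratio may tend to 0 arbitrarily slowly. By a diagonal argument, for each $\epsilon>0$ and every sufficiently large *fixed* $K$, $K$-fold CV selects $\delta_2$ with probability at least $1-\epsilon$ for all large multiples $n$ of $K$.
2. This gives the cross validation paradox in its extreme form. Start with $n_2$ much larger than $n_1$, so that CV is almost certainly right. Then enlarge both sets until $n_1$ is much larger than $n_2$. CV is now almost certainly wrong, although the ratio of the two regrets has grown.
3. The reason is that $\delta_2$ makes about $n^{1/3}$ fewer training errors than the Bayes rule. On most samples its minimum is so sharp that deleting a small fraction of the data barely moves it. CV then reports the overfit as a real gain. The CV error count of $\delta_1$ differs from that of the Bayes rule only by about $n^{1/4}$.
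4. Caponnetto and Rakhlin (2006) proved that near-minimizers of the empirical risk over a Donsker class are close to one another. Our proof needs a quantitative version on the cube root scale. The advantage of $\delta_2$ on one split is a vanishing fraction of the noise in that split, and the effect of refitting must be shown to be smaller still.

## 4. Sequential Instability

Yang (2006, Section 4) proposed plotting against $n_1$ the fraction $\lambda_{n_1}$ of splits won by $\delta_1$. A verdict that changes along the curve suggests that the ranking is in transition, and agreement is taken as reassuring. We compute $\lambda_{n_1}$ from the complete plan, counting a tie as half a win.

**Corollary 1.**

(i) *For the pair in Theorem 2, $\lambda_{n_1}\to1$ in probability if $n_1/n\to0$, whereas $P(\lambda_{n_1}<1/2)\to1$ if $n_1/n\to1$.*

(ii) *For the pair in Theorem 1 with $\alpha>1$, and any finite set of training fractions in $(0,1)$, the probability that $\lambda_{n_1}<1/2$ at all of them tends to 1.*

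(iii) *Under the conditions of Proposition 1, if $P(\lambda_{n_1}<1/2)\to1$, then $\lambda_{n_1}\to1/2$ in probability.*

By (i), the curve can cross $1/2$ when there is no transition at all. By (ii), it can favor the worse classifier at every ratio examined. Part (iii) offers some protection: a vote that is consistently wrong is always close. The distance of the curve from $1/2$ should therefore be reported along with the winner.

## 5. Proofs

We write $\rho=n_2/n$, and $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $v_1,\dots,v_n\in\{-1,0,1\}$ have mean $\bar v$. Let $V$ be a uniformly chosen subset of size $n_2$, and let $\Sigma=\sum_{i\in V}v_i$.*

(i) *If $\bar v\ge0$, then $E\operatorname{sgn}\Sigma\ge E\Sigma/n\geq 0$.*

(ii) *With $\tau^2=\rho(1-\rho)\sum_i(v_i-\bar v)^2$, we have $\sup_x|P(\Sigma-n_2\bar v\le\tau x)-\Phi(x)|\le C/\tau$.*

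(iii) *Suppose that at least $N/3$ scores equal $1$, at least $N/3$ equal $-1$, and $\rho\le\rho_0<1$. If changing one score turns $\Sigma$ into $\Sigma'$, then $E|\operatorname{sgn}\Sigma-\operatorname{sgn}\Sigma'|\le C\rho/\sqrt{1+\rho N}$, with $C$ depending only on $\rho_0$.*

**Proof.** (i) Let there be $N_+\ge N_-$ scores of the two signs. For $j>l$ we have $\binom{N_+}{j}\binom{N_-}{l}\ge\binom{N_+}{l}\binom{N_-}{j}$. Hence $P(\Sigma=j)-P(\Sigma=-j)\ge0$ for every $j>0$, and the claim follows on comparing the weights $1$ and $j/n$.

(ii) This is the Berry-Esseen theorem for finite populations of Höglund (1978), applied with $|v_i-\bar v|\le2$.

(iii) We may assume $\rho N\ge10$, since otherwise the bound $2\rho$ suffices. The changed score is sampled with probability $\rho$. It then matters only if the other $n_2-1$ sampled scores sum to $-1$, $0$ or $1$. By (ii), each of these values has probability at most $C/\sqrt{\rho N}$. This completes the proof of Lemma 1.

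**Proof of Proposition 1.** Condition on the training set. Let $\Delta$ be the error probability of $\delta_2$ minus that of $\delta_1$, let $s$ be the probability of disagreement, and put $R=\Delta/s$. With probability tending to 1, $\Delta>0$. Then $W=W_V$ is a sum of i.i.d. variables equal to $\pm1$ with probabilities $s(1\mp R)/2$, and to 0 otherwise. Reversing all signs gives

$$P(W=j)=\Big(\frac{1-R}{1+R}\Big)^jP(W=-j)\le e^{-2Rj}P(W=-j),\qquad j>0 .$$

Therefore $E(-\operatorname{sgn}W)\ge E\tanh(R|W|)\ge0$ conditionally, which proves (i).

Suppose that $\kappa_n\ge c$ along a subsequence. With probability at least $1/2$ the training set then has $\Delta>0$ and $n_2sR^2\ge c$, and hence $n_2s\ge c$. For such a training set, $EW^2\ge n_2s$ and

$$EW^4\le C\{(EW^2)^2+n_2s\}\le C(EW^2)^2.$$

The Paley-Zygmund inequality gives $P(R|W|\ge c)\ge c$. Unconditionally, then, the vote (1) has expectation at most $-c$ for large $n$ in the subsequence. Since it is at least $-1$, it is negative with probability at least $c$. This completes the proof of Proposition 1.

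**Proof of Theorem 1.** Predictions on $A_m$ incur no regret. The regrets are thus $\Delta_m/m$ and $\Delta_m+\Delta_m/m$, and the probability of disagreement is $m^{-\eta}/2+\Delta_m$. This proves (i).

From now on $m=n_1$. Each $W_V$ has mean $-n_2\Delta_m$ and variance at most $n_2m^{-\eta}$, because its conditional mean is nonrandom. An average of such variables has the same mean and no larger variance. Chebyshev's inequality gives (ii) for averaging. It also gives $P(W_V\ge0)\to0$, and (ii) for voting follows by Markov's inequality.

For (iii), condition on all the $(X_i^{(1)},Y_i)$. Let $N$ and $D$ be the numbers of observations in $A_m$ and $B_m$, and let $S$ be the sum of $2Y_i-1$ over those in $A_m$. A subscript $V$ restricts a count or sum to $V$. Then

$$W_V=\chi_TS_V-D_V .$$

Let $E_*$ and $P_*$ refer to a uniform split and the variables $X_i^{(2)}$. The fractional parts that define $\chi_T$ are uniform, and they are pairwise independent over distinct sets $T$ of size $m$. Given the split, $\chi_T$ has mean $h(S-S_V)$, where $h=h_m$.

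Put $k=\rho N$ and $\sigma=\sqrt{1+k}$. Let $b=1$ for averaging and $b=1/\sigma$ for voting. By taking $K$ large we may assume, outside an event of arbitrarily small probability, that

$$0.9\le\frac{N}{nm^{-\eta}/2}\le1.1,\qquad |S|\le K\sqrt N,\qquad D\le KNr .$$

Note that $N\to\infty$, $r\to0$, $kr^2\asymp\kappa_n\to0$ and $Nr^2\asymp n^{1-\alpha}$. We have

$$E_*S_V^2=k+\frac{n_2(n_2-1)}{n(n-1)}(S^2-N), \tag{3}$$

as well as $E_*D_V^2\le\rho D+(\rho D)^2=o(k)$ and $P_*(W_V\ne0)\le\min(1,2k)$. Hence $E_*\phi(W_V)^2\le C_Kkb^2$.

The splits are sampled without replacement and their coins are pairwise independent. So the conditional variance of (1) is at most $C_Kkb^2/M$. Since $Mkr^2\to\infty$, by Chebyshev's inequality it suffices to show that

$$E_*\phi(W_V)\ge c\,kbr \tag{4}$$

for large $n$.

Consider scores equal to $2Y_i-1$ on $A_m$ and 0 elsewhere, or the negatives of these. By Lemma 1(iii), and trivially for averaging, changing one score changes $\phi$ of the sampled sum by at most $C\rho b$ in mean absolute value. This remains true through any $o(N)$ changes. Change the $D$ scores on $B_m$ to $-1$, one at a time. Separately, set $|S|$ scores of the majority sign to 0, which makes the sampled sum symmetric. We obtain

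$$E_*\phi(W_V)\ge E_*\big[h(S-S_V)\phi(S_V)\big]-C\rho bD,\qquad |E_*\phi(S_V)|\le C\rho b|S|. \tag{5}$$

*The case $\alpha\le1$.* Here $\rho\to0$, so the constants in (5) are absolute. Also $\beta<1$, so the law of large numbers lets us assume $D\le3c_0Nr$.

Given $N$, the law of $S$ is unimodal on a lattice of span 2, with atoms at most $C/\sqrt N\le Cr$. Hence $rS$ lies within $\epsilon$ of an integer with probability at most $C(\epsilon+r)$. Fix a small $\epsilon$ and exclude this event. The function $h$ has slope $-r$ between its jumps, so for all $v$,

$$|h(S-v)-h(S)-rv|\le\frac{3r|v|}{\epsilon}I_{\{r|v|\ge\epsilon\}} .$$

Since $h(S)$ has the sign of $S$, Lemma 1(i) gives $h(S)E_*\phi(S_V)\ge0$. Consequently

$$E_*\big[h(S-S_V)\phi(S_V)\big]\ge rE_*\big[S_V\phi(S_V)\big]-\frac{3r}{\epsilon}E_*\big[S_V\phi(S_V)I_{\{r|S_V|\ge\epsilon\}}\big].$$

By (3), $E_*S_V^2\sim k$. Comparison with sampling with replacement (Hoeffding (1963, Theorem 4)), together with $(E_*S_V)^2=o(k)$, gives $E_*S_V^4\le Ck\sigma^2$ with $C$ absolute. By Hölder's inequality,

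$$E_*|S_V|\ge(E_*S_V^2)^{3/2}(E_*S_V^4)^{-1/2}\ge ck/\sigma.$$

Thus $E_*[S_V\phi(S_V)]\ge c_1kb$ for both choices of $\phi$, with $c_1$ absolute. The fourth moment bound and $r\sigma\to0$ show that the truncated expectation is $o(kb)$. Now (5) yields

$$E_*\phi(W_V)\ge kbr\,\{c_1-3Cc_0-o(1)\},$$

which is (4) once $c_0$ is small enough.

*The case $\alpha>1$.* Here $t\sqrt N\asymp a\to\infty$. For large $n$ we therefore have $h(z)=-e^{tz-a^2}$ on $|z|\le(K+2)\sqrt N$, and $|h(S)|\ge e^{-2a^2}=n^{-o(1)}$.

As $h$ is nonincreasing, $\{h(S-v)-h(S)\}\phi(v)\ge0$ for every $v$. For $-\sigma\le v\le-\sigma/2$ this quantity is at least

$$|h(S)|\,t\,v\phi(v)\ge|h(S)|\,t\sigma^2b/4.$$

We claim that $P_*(-\sigma\le S_V\le-\sigma/2)\ge c_Kk/\sigma^2$. It is enough to check this along subsequences on which $k\to\infty$ or $k$ is bounded. If $k\to\infty$, it follows from Lemma 1(ii), since $\tau^2\asymp k$ and $|E_*S_V|\le K\sqrt k$. If $k$ is bounded, put $j=\lfloor\sigma\rfloor$. The probability that $V$ contains exactly $j$ observations from $A_m$, all with label 0, is at least $ck^j$. Since $j=1$ when $k<3$, the claim follows.

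Combining these facts with the second part of (5),

$$E_*\big[h(S-S_V)\phi(S_V)\big]\ge|h(S)|\,kb\Big(c_Kt-\frac{CK}{\sqrt N}\Big)\ge\frac{kb\,n^{-o(1)}}{\sqrt N}.$$

Because $r\sqrt N\asymp n^{-(\alpha-1)/2}$, the right side is of larger order than $kbr$. The term $C\rho bD$ in (5) is at most $CKkbr$, so (4) holds. This completes the proof of Theorem 1.

**Proof of Theorem 2.** Constants may depend on the distribution. For a unit vector $\theta\in\mathbb R^{d+1}$, let $g_\theta(x)=I_{\{\theta\cdot\bar x\ge0\}}$, and let $Q(\theta)$ be its regret. Put $\theta^*=w/|w|$, and define

$$\ell_i(\theta)=I_{\{g_\theta(X_i)\ne Y_i\}},\qquad L_J(\theta)=\sum_{i\in J}\ell_i(\theta),\qquad \nu_J(\theta)=L_J(\theta)-L_J(\theta^*)-|J|Q(\theta).$$

We omit $J$ when it is the full sample. Let $\check\theta_J$ and $\hat\theta_J$ be the unit vectors fitted on $J$ by $\delta_1$ and $\delta_2$. Finally, let

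$$U(\theta,s)=\{i:|\theta\cdot\bar X_i|\le s\sqrt{d+1}\}.$$

If $|\theta'-\theta|\le s$, then $g_\theta$ and $g_{\theta'}$ agree on the observations outside $U(\theta,s)$.

*Step 1. Standard estimates.* The Bayes boundary passes through the interior of the cube. So for $\theta,\theta'$ in a neighborhood $\Theta$ of $\theta^*$,

$$P(|\theta\cdot\bar X|\le s)\le Cs,\qquad P(g_\theta(X)\ne g_{\theta'}(X))\asymp|\theta-\theta'|.$$

Since $|2f(x)-1|\asymp|\theta^*\cdot\bar x|$, we get $Q(\theta)\asymp|\theta-\theta^*|^2$, which extends to the whole sphere by compactness. Also $|Q(\theta)-Q(\theta')|\le Cs|\theta-\theta'|$ when $\theta,\theta'\in\Theta$ are within $s$ of $\theta^*$.

The relative deviation bounds for VC classes (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)) show that, with probability at least $1-n^{-10}$, for all $\theta,\theta'\in\Theta$ and $s>0$,

$$|U(\theta,s)|\le C(ns+\log n),\qquad \#\{i:g_\theta(X_i)\ne g_{\theta'}(X_i)\}\ge cn|\theta-\theta'|-C\log n. \tag{6}$$

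Fix $\theta_0\in\Theta$. The loss differences for $|\theta-\theta_0|\le s$ form a VC-type class with an envelope of squared norm at most $Cs$. The maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) and the concentration inequality of Bousquet (2002) give, for fixed $J$, $s$ and $y\ge1$, with probability at least $1-e^{-y}$,

$$\sup_{|\theta-\theta_0|\le s}|\nu_J(\theta)-\nu_J(\theta_0)|\le C\big(\sqrt{|J|sy}+y\big). \tag{7}$$

Let $|T|\ge n/2$. On the shell $s/2<|\theta-\theta^*|\le s$, with $s=yn^{-1/3}$, we have $|T|Q(\theta)\ge cy^2n^{1/3}$, while the right side of (7) is at most $Cyn^{1/3}$. Summing over dyadic shells,

$$P\big(|\hat\theta_T-\theta^*|>yn^{-1/3}\big)\le e^{-y}\qquad(y\ge C). \tag{8}$$

Next let $J$ be an index set determined by the covariates. Outside an event of probability $Cn^{-10}$, if $|J\triangle T|\le n^{3/4}$, then

$$|\check\theta_J-\theta^*|\le C\sqrt{\frac{\log n}{n}},\qquad |\check\theta_J-\check\theta_T|\le\frac{C\sqrt{|J\triangle T|\log n}}{n}. \tag{9}$$

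Indeed, except with exponentially small probability, the negative Hessian of the log-likelihood on $T$, and hence on $J$, is at least $cn$ throughout the unit ball about $w$. Given the covariates, Hoeffding's inequality bounds the score at $w$ over an index set $J'$ by $C\sqrt{|J'|\log n}$. Strong concavity gives the first bound, for $J$ and for $T$, already before normalization. The score over $J$ at the maximizer for $T$ is a signed sum over $J\triangle T$. Its norm is at most $C\sqrt{|J\triangle T|\log n}+C|J\triangle T|\sqrt{\log n/n}$, which gives the second bound.

*Step 2. The overfit.* Let $\Gamma=L(\theta^*)-\min_\theta L(\theta)$. We show that for each $\epsilon>0$ there is $c_\epsilon>0$ with

$$\liminf P(\Gamma\ge c_\epsilon n^{1/3})\ge1-\epsilon. \tag{10}$$

Order the observations on the positive side of the Bayes boundary by their distance from it, and keep the first $k=\lfloor zn^{2/3}\rfloor$, where $z>0$. With probability tending to 1 they all satisfy $0\le2f(X_i)-1\le Czn^{-1/3}$. Translating the boundary past the first $j$ of them changes $L$ by the sum of their values $2Y_i-1$.

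Given the covariates, these sums have independent increments and total drift at most $Cz^2n^{1/3}$. By the invariance principle, the centered sums fall below $-\epsilon\sqrt k$ with limiting probability at least $1-\epsilon$. Choosing $z$ with $Cz^2\le\epsilon\sqrt z/2$ proves (10).

If $|\hat\theta-\theta^*|\le zn^{-1/3}$, then $\Gamma$ is at most the supremum in (7) with $\theta_0=\theta^*$ and $s=zn^{-1/3}$. By (10) this is improbable for small $z$. Together with (8), it follows that $|\hat\theta-\theta^*|$ has exact rate $n^{-1/3}$. Asymptotic normality gives the exact rate $n^{-1/2}$ for $|\check\theta-\theta^*|$, and (2) follows.

*Step 3. Necessity.* For voting, use Proposition 1(ii). For averaging, suppose that $n_2/n_1\ge c$ along a subsequence. By (2), and by (8) and (9) at sample size $n_1$,

$$EW_V\le-cn_2n_1^{-2/3},\qquad EW_V^2\le C\big(n_2^2n_1^{-4/3}+n_2n_1^{-1/3}\big)\le Cn_2^2n_1^{-4/3}.$$

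The average (1) satisfies the same bounds. By the Cauchy-Schwarz inequality it is negative with probability bounded away from 0.

*Step 4. The minimum is sharp.* From now on $\rho\to0$. Passing to subsequences, we may assume that one of the following holds for all $n$:

- Case I: $\rho\le(\log n)^{-20}$. Put $\gamma=1/n$.
- Case II: $\rho>(\log n)^{-20}$. Put $\gamma=\rho$.

Let $u=\log(1/\gamma)$. In both cases $u\to\infty$ and $\rho u^5\to0$. Define

$$r_0=10un^{-1/3},\qquad s_0=\gamma^{10}n^{-1/3},\qquad e_n=u\gamma^5n^{1/3}+\log n=o(n^{1/3}).$$

Let $\mathcal B$ be the set of unit vectors within $r_0$ of $\theta^*$, and let $\mathcal N\subset\mathcal B$ be an $s_0$-net with $\log|\mathcal N|\le Cu$. Apply (7) at all net points and all dyadic radii between $s_0$ and $8r_0$. For each fixed $J$, with probability at least $1-\gamma^{10}$,

$$|\nu_J(\theta)-\nu_J(\theta')|\le C\Big(\sqrt{|J|u(|\theta-\theta'|+s_0)}+u\Big)\quad\text{for all }\theta,\theta'\in\mathcal B. \tag{11}$$

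We may assume (6), and (11) for the full sample. Then moving a point of $\mathcal B$ to its nearest net point changes $L$ by at most $Ce_n$. Let $\tilde\theta$ minimize $L$ over $\mathcal N$, with ties broken by a fixed order. By (8), with probability tending to 1,

$$\tilde\Gamma:=L(\theta^*)-L(\tilde\theta)\ge\Gamma-Ce_n. \tag{12}$$

Write $G_J(\theta)=L_J(\theta)-L_J(\tilde\theta)$. We claim that, with probability tending to 1,

$$G(\theta)\ge cu^{-2}\sqrt{n|\theta-\tilde\theta|}-Ce_n\quad\text{for all }\theta\in\mathcal B. \tag{13}$$

The argument combines the monotonicity behind the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) with a small change of measure, as in Chatterjee (2019).

Condition on the covariates and let $s_1=s_0+n^{-1}\log^2n$. For $\theta\in\mathcal N$, put

$$\omega_{\theta i}=\big(n|\theta\cdot\bar X_i|+ns_1\big)^{-1/2}I_{\{i\in U(\theta,2r_0)\}}.$$

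Summing (6) over dyadic slabs gives $\sum_i\omega_{\theta i}^2\le Cu$.

To *corrupt the labels against $\theta$*, reverse each label that $g_\theta$ predicts correctly, independently with probability $u^{-2}\omega_{\theta i}$. The law of the corrupted labels has likelihood ratio

$$\Lambda_\theta=\prod_i(1+u^{-2}\omega_{\theta i}\zeta_{\theta i})$$

with respect to the original law. Here $\zeta_{\theta i}$ equals $-1$ if $g_\theta$ is correct at observation $i$, and otherwise equals the odds of its being correct. For each $\theta$, the $\zeta_{\theta i}$ are independent, centered and uniformly bounded.

If $\theta$ is the net minimizer after corruption against it, then it was the net minimizer before. So the probability that corruption against $\tilde\theta$ changes the net minimizer is

$$\sum_{\theta\in\mathcal N}E\big[(1-\Lambda_\theta)I_{\{\tilde\theta=\theta\}}\big]\le E\max_\theta(-\log\Lambda_\theta)\le u^{-2}E\max_\theta\Big|\sum_i\omega_{\theta i}\zeta_{\theta i}\Big|+Cu^{-3}\le\frac Cu .$$

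The last step is the sub-Gaussian bound for a maximum of $e^{Cu}$ sums.

Now take $\theta\in\mathcal N$ with $s=|\theta-\tilde\theta|\ge s_1$. By (6), the two rules disagree on at least $cns$ observations. Since $G(\theta)\ge0$, $g_{\tilde\theta}$ is correct on at least half of them, and each has weight $\omega_{\tilde\theta i}\ge c/\sqrt{ns}$. The number of these labels that are reversed therefore has mean $\mu\ge c_2u^{-2}\sqrt{ns}$. Each reversal lowers $G(\theta)$ by 2.

Suppose that $G(\theta)+1\le c_2u^{-2}\sqrt{ns}$. Then $\mu\ge1$, and by Chernoff's bound more than $\mu/2$ reversals occur with probability at least $1-e^{-1/8}$. In that event the net minimizer changes. Hence such a $\theta$ exists with probability at most $C/u$. Since $\sqrt{ns_1}\le e_n$, this proves (13) on $\mathcal N$, and passing to the nearest net point proves it on $\mathcal B$.

*Step 5. Refitting has little effect.* Call a split *regular* if (11) holds for $V$ and $\hat\theta_T\in\mathcal B$. Step 7 adds further requirements, each failing with probability $O(n^{-10})$. A given split is thus irregular with probability at most $C\gamma^{10}$. By Markov's inequality, with probability tending to 1 at most a fraction $\gamma^9$ of the splits in the plan are irregular.

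For a regular split, let $\theta=\hat\theta_T$ and $s=|\theta-\tilde\theta|$. The terms in $Q$ cancel in $G_V-\rho G$, so (11) gives

$$|G_V(\theta)-\rho G(\theta)|\le C\sqrt{\rho uns}+Ce_n .$$

Since $G(\theta)-G_V(\theta)=G_T(\theta)\le0$, the right side also bounds $(1-\rho)G(\theta)$. Comparing with (13), and using $\rho u^5\to0$, we find

$$\sqrt{ns}\le Cu^2e_n,\qquad G_V(\hat\theta_T)\le Ce_n. \tag{14}$$

In Case I, (6) and (14) show that on every regular split $\delta_2$ agrees with $g_{\tilde\theta}$ outside the single set

$$H=U(\tilde\theta,Cn^{-1}\log^6n),\qquad |H|\le C\log^6n .$$

In Case II, we note that $e_n=o(\rho n^{1/3})$.

*Step 6. Averaging.* Write $\mathrm{Av}$ for $(\rho M)^{-1}$ times the sum over the plan. By balance, $\mathrm{Av}\,L_V(\theta)=L(\theta)$ for every $\theta$.

The regular splits contribute at most $|H|$ to $\mathrm{Av}\,G_V(\hat\theta_T)$ in Case I, and at most $Ce_n/\rho$ in Case II. Both bounds are $o(n^{1/3})$. For the irregular splits, note that

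$$|G_V(\hat\theta_T)|\le|L_V(\hat\theta_T)-L_V(\theta^*)|+\sup_{\mathcal B}|\nu_V|+Cnr_0^2 .$$

The right side has second moment at most $Cu^4n^{2/3}$. For the first term this follows by conditioning on the training set and using (8), and for the second it follows from (7). By the Cauchy-Schwarz inequality, the irregular splits contribute at most $Cu^2n^{1/3}\gamma^5/\rho=o(n^{1/3})$ in mean absolute value. Thus

$$\mathrm{Av}\,L_V(\hat\theta_T)\le L(\theta^*)-\tilde\Gamma+o_p(n^{1/3}). \tag{15}$$

For $\delta_1$, let $U_0=U(\theta^*,n^{-1/2}\log n)$, so that $|U_0|\le C\sqrt n\log n$. Replace $\check\theta_T$ by $\check\theta_{T\setminus U_0}$ if the latter is within $n^{-1/2}\log n$ of $\theta^*$, and by $\theta^*$ otherwise. By (9), this changes the prediction at a given evaluation point with probability at most $Cn^{-3/4}\log n$. It therefore changes $\mathrm{Av}\,L_V(\check\theta_T)$ by $O_p(n^{1/4}\log n)$.

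After the replacement, the difference from $L(\theta^*)$ has the form $\sum_{i\in U_0}\psi_i(2Y_i-1)$. The coefficients satisfy $|\psi_i|\le1$ and depend only on the covariates and the labels outside $U_0$. Conditionally on those, the sum has mean $O(\log^2n)$ and variance at most $|U_0|$. Hence

$$\mathrm{Av}\,L_V(\check\theta_T)=L(\theta^*)+O_p(n^{1/4}\log n).$$

Together with (10), (12) and (15), this shows that $P(\mathrm{Av}\,W_V>0)\to1$.

*Step 7. Voting.* Let $P_*$ and $E_*$ refer to a uniform split, given the data. By (10) and (12) we may assume that $\tilde\Gamma\ge cn^{1/3}$. Put $U=U(\theta^*,r_0)$, so that $|U|\le Cun^{2/3}$. All rules in $\mathcal B$ agree outside $U$.

In Case II, require also of a regular split that $L_V(\check\theta_T)\ge L_V(\theta^*)-n^{1/4}\log n$. By (9) and Bernstein's inequality, this fails with probability $O(n^{-10})$. Let $v_i=\ell_i(\theta^*)-\ell_i(\tilde\theta)$ and $\Sigma=\sum_{i\in V}v_i$. Then $E_*\Sigma=\rho\tilde\Gamma$, and by (14), $W_V\ge\Sigma-o(\rho\tilde\Gamma)$ uniformly over regular splits.

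The number of nonzero scores lies between $\tilde\Gamma$ and $|U|=o(n)$. In Lemma 1(ii) we therefore have $c\rho\tilde\Gamma\le\tau^2\le C\rho un^{2/3}$. Put $y=\rho\tilde\Gamma/(2\tau)\ge c\sqrt{\rho/u}$. Since $\rho\tilde\Gamma\to\infty$, we have $1/\tau=o(\min(1,y))$, and so

$$P_*(W_V>0)\ge\Phi(y)-\frac C\tau-\gamma^9\ge\frac12+c\sqrt{\rho/u}-\rho^9>\frac12 .$$

In Case I the evaluation set may be too small for a normal approximation. We use instead $\theta^\circ=\check\theta_{T\cup U}$, which depends on the split only through $V\setminus U$. Except with probability $O(n^{-10})$, we have $|V\cap U|\le C(\rho n^{2/3}+1)\log n$. By (9) we may therefore require of a regular split that

$$|\theta^\circ-\theta^*|\le n^{-1/2}\log n,\qquad |\check\theta_T-\theta^\circ|\le s_2:=C(\sqrt\rho\,n^{1/3}+1)\frac{\log n}n. \tag{16}$$

Fix a value of $V\setminus U$ for which the first inequality in (16) holds. By (6), $H'=H\cup U(\theta^\circ,s_2)$ has $o(n^{1/3})$ elements. For $i\in U$ define

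$$v_i=\begin{cases}-1,&i\in H',\\ \ell_i(\theta^\circ)-\ell_i(\tilde\theta),&i\notin H',\end{cases}$$

and let $\Sigma=\sum_{i\in V\cap U}v_i$. Every observation whose prediction may still depend on the split has been scored in favor of $\delta_1$. Hence $W_V\ge\Sigma$ on regular splits.

By (7), we may assume that $L(\theta)\ge L(\theta^*)-n^{1/4}\log n$ for all $\theta$ within $n^{-1/2}\log n$ of $\theta^*$. It follows that

$$\sum_{i\in U}v_i\ge\tilde\Gamma-n^{1/4}\log n-2|H'|\ge1 .$$

Given $V\setminus U$, these scores are fixed, and $V\cap U$ is a uniform subset of $U$ of fixed size. By Lemma 1(i), the conditional mean of $\operatorname{sgn}\Sigma$ is at least $|V\cap U|/(n|U|)$. Now average over $V\setminus U$, using $E_*|V\cap U|=\rho|U|$ and allowing for the irregular splits:

$$E_*\operatorname{sgn}W_V\ge\frac\rho n-3\gamma^9\ge n^{-2}-3n^{-9}>0 .$$

In both cases the vote goes to $\delta_2$ with probability tending to 1. This completes the proof of Theorem 2.

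**Proof of Corollary 1.** The mean of $\lambda_{n_1}$ is the probability that a single split, with fair tie-breaking, selects $\delta_1$. The first statement of (i) thus follows from (2) and Yang (2006, Theorem 1). The second statement follows from Theorem 2, and (ii) follows from Theorem 1(iii) and a union bound.

In (iii), the hypothesis gives $E(\lambda_{n_1}-1/2)_+\to0$, and Proposition 1(i) gives $\liminf E\lambda_{n_1}\ge1/2$. Therefore $E|\lambda_{n_1}-1/2|\to0$. This completes the proof of Corollary 1.
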